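# AN ELEMENTARY CONVERGENCE PROOF FOR THE CENTRE OF MASS ALGORITHM ON COMPACT LIE GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Manton's algorithm computes the Karcher mean of points on a compact Lie group by repeatedly averaging their logarithms. His convergence theorem assumes a suitably normalised bi-invariant metric and points lying in a ball of radius $r<\pi/2$. This paper proves the theorem under the same assumptions and with the same error bound, using only the derivative of the exponential map and a change of variables in the energy of a path. No Jacobi fields, comparison theorems or earlier results on means are needed. The proof also shows that the iterates never leave the ball, a step the original argument omits.

## 1. INTRODUCTION

Averaging rotations, or elements of any compact Lie group $\mathcal G$, is usually posed as a least squares problem. Given a bi-invariant Riemannian distance $d$, the Karcher mean of $Q_1,\dots,Q_k\in\mathcal G$ is the global minimiser of

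$$f(X)=\frac1{2k}\sum_{i=1}^k d^2(Q_i,X). \tag{1}$$

Manton [9] proposed finding it by gradient descent with unit step size. His main result [9, Theorem 5] assumes that the metric satisfies (A1) and (A2) below and that the $Q_i$ lie in a ball of radius $r<\pi/2$. It states that the mean is unique, that the algorithm converges to it, and that stopping at tolerance $\epsilon$ leaves an error of at most $\frac{\tan r}{r}\epsilon$.

The argument in [9] takes the injectivity radius, the convexity radius and several Jacobi field estimates from [5, 6]. It then applies a lemma on gradient descent, stated without proof, that requires Hessian bounds on the whole manifold. The bounds are established only on the ball, and the iterates are not shown to stay there.

This last point is not a formality. Afsari, Tron and Vidal [2] identify confinement of the iterates as the main obstacle to their conjecture on gradient descent for means. They overcome it in constant non-negative curvature, which covers $\mathcal{SO}(3)$. In variable curvature they reduce either the spread of the data or the step size. Convergence for sufficiently concentrated data is also proved in [4, 11], and convexity of sufficiently small balls in logarithmic coordinates is proved in [12]. The author has not found an earlier complete proof of Manton's theorem for all compact Lie groups at the stated radius and step size.

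The proof below replaces all this machinery by two calculations. The first differentiates the logarithm. The second writes the squared distance to $\exp B$ as a minimum of quadratic functions of $B$. Together they confine the iterates (Section 3), place every global minimiser in the closed ball (Section 4), and give convergence and the error bound (Section 5).

Several ingredients have precedents. Lemma 2 is the injectivity bound of [5, Proposition 1.4], reproved here directly. The concavity in Lemma 4 is non-negative cross-curvature in the sense of Kim and McCann [7]. That property holds in Hilbert spaces and passes to suitable quotients [7, 8], and Lemma 4 is an elementary instance of this principle, with $\mathcal G$ viewed as a quotient of a space of paths as in [13]. Uniqueness of the global mean is a special case of a theorem of Afsari [1], and the idea of reflecting a point in the boundary of the ball, used in Lemma 6, is recalled from that work. None of these results is assumed. The main new step is the cancellation in Lemma 5.

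## 2. LIE GROUPS AND THE ALGORITHM

The algorithm of [9] is as follows. Here $\mathfrak g$ is the Lie algebra of $\mathcal G$, $e^A$ is the exponential of $A\in\mathfrak g$, and $\log$ is the inverse of the exponential given by Lemma 2.

**Algorithm 1** *The input is $Q_1,\dots,Q_k\in\mathcal G$ and a tolerance $\epsilon>0$.*

1. *Start from $X:=Q_1$.*
2. *Form $A(X):=\frac1k\sum_{i=1}^k\log(X^{-1}Q_i)$.*
3. *Return $X$ if $\|A(X)\|<\epsilon$.*
4. *Otherwise replace $X$ by $Xe^{A(X)}$ and repeat from Step 2.*

Convergence refers to the infinite sequence obtained by omitting Step 3.

### 2.1. The Metric

Throughout, $\mathcal G$ is compact and carries a bi-invariant metric whose inner product on $\mathfrak g$ satisfies the two assumptions of [9]:

**(A1)** $\|[A,B]\|\le\|A\|\,\|B\|$ for all $A,B\in\mathfrak g$.

**(A2)** The exponential restricted to the centre of $\mathfrak g$ has injectivity radius at least $\pi$.

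Only the component containing the data is at finite distance from them, and the algorithm commutes with left translation. Hence $\mathcal G$ may be taken to be connected. The identity is $I$, and $B(P,\rho)$ is the open ball of radius $\rho$ about $P$. For a curve $c$ in $\mathcal G$, the velocity translated on the left to $\mathfrak g$ is written $c^{-1}c'$.

The following textbook facts [3, 10] are the only results assumed about Lie groups and their geometry.

- The geodesics are the curves $Xe^{tA}$, and any two points are joined by a shortest one. Their squared distance is the minimum of the energy $\int_0^1\|\gamma'\|^2dt$ over smooth paths $\gamma$ joining them.
- The map $\operatorname{ad}_A=[A,\cdot\,]$ is skew-symmetric, and $\operatorname{Ad}_{e^A}=e^{\operatorname{ad}_A}$.
- If $C(t)$ is a smooth curve in $\mathfrak g$, then

$$e^{-C}(e^C)'=\frac{1-e^{-\operatorname{ad}_C}}{\operatorname{ad}_C}\,C'. \tag{2}$$

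By (A1), the eigenvalues of $\operatorname{ad}_C$ have the form $i\theta$ with $\theta$ real and $|\theta|\le\|C\|$.

### 2.2. The Logarithm and the Distance Function

**Lemma 2** *The exponential maps $\{A:\|A\|<\pi\}$ diffeomorphically onto $B(I,\pi)$, and $d(I,e^A)=\|A\|$ on this set.*

PROOF. If $\|C\|<2\pi$, the eigenvalue bound shows that $e^{\operatorname{ad}_C}-1$ and $\operatorname{ad}_C$ have the same kernel. Suppose $e^A=e^B$ with $\|A\|,\|B\|<\pi$. Then $e^{\operatorname{ad}_A}B=e^{\operatorname{ad}_B}B=B$, so $[A,B]=0$. Thus $C=A-B$ satisfies $e^C=I$ and $\|C\|<2\pi$, which forces $\operatorname{ad}_C=0$. Now $\pm C/2$ are central, have norm less than $\pi$, and have the same exponential. By (A2), $C=0$.

The exponential is therefore injective on the stated set, and it is a local diffeomorphism there by (2). The remaining claims follow because every $Z$ equals $e^A$ for some $A$ with $\|A\|=d(I,Z)$. □

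Let $\eta(\theta)=\frac\theta2\cot\frac\theta2$. This even function decreases from $1$ to $0$ on $[0,\pi]$. For $\|C\|<\pi$, the operator $H_C=\frac{\operatorname{ad}_C}2\coth\frac{\operatorname{ad}_C}2$ is symmetric, and its eigenvalues are the numbers $\eta(\theta)$, where $i\theta$ is an eigenvalue of $\operatorname{ad}_C$. Consequently

$$H_CC=C,\qquad \eta(\|C\|)\,\|v\|^2\le\langle H_Cv,v\rangle\le\|v\|^2. \tag{3}$$

**Lemma 3** *Let $P\in\mathcal G$.*

*(a) For a smooth curve $c$ in $B(P,\pi)$, put $v=c^{-1}c'$, $C=\log(P^{-1}c)$ and $\varphi=\frac12d^2(P,c)$. Then*

$$\|C'\|\le\tfrac\pi2\|v\|,\qquad \varphi'=\langle C,v\rangle,\qquad \varphi''=\langle H_Cv,v\rangle+\langle C,v'\rangle. \tag{4}$$

*(b) If $c:[0,1]\to\mathcal G$ is a geodesic of length $\ell$ and $d(P,c(0))+\ell+d(P,c(1))<2\pi$, then $d(P,c(t))$ is a convex function of $t$.*

PROOF. (a) Inverting (2) gives

$$C'=\frac{\operatorname{ad}_C}{1-e^{-\operatorname{ad}_C}}\,v=H_Cv+\tfrac12[C,v].$$

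The operator applied to $v$ is normal, with eigenvalues of modulus $\frac{\theta/2}{\sin(\theta/2)}\le\frac\pi2$. This proves the inequality. The two identities follow by differentiating $\varphi=\frac12\|C\|^2$, since $H_CC=C$ and $[C,v]$ is orthogonal to both $C$ and $v$.

(b) The triangle inequality keeps $c$ in $B(P,\pi)$, so (a) applies with $v'=0$. Put $u=\|C\|$. Where $u>0$, let $w$ be the component of $v$ orthogonal to $C$. Then

$$uu''=\langle H_Cv,v\rangle-\frac{\langle C,v\rangle^2}{\|C\|^2}=\langle H_Cw,w\rangle\ge0.$$

Where $u=0$, it attains its minimum. Thus the continuous function $u$ has a local supporting line at every point, and so is convex. □

By part (b), open and closed balls of radius $r<\pi/2$ are convex: they contain the shortest geodesic between any two of their points.

### 2.3. A Path Formula

**Lemma 4** *For every $P\in\mathcal G$, the function $B\mapsto d^2(P,e^B)-\|B\|^2$ is concave on $\mathfrak g$. Moreover,*

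$$d(e^A,e^B)\le\|A-B\|,\qquad A,B\in\mathfrak g. \tag{5}$$

PROOF. The substitution $\beta(t)=\gamma(t)e^{-tB}$ is a bijection from smooth paths $\gamma$ joining $I$ to $P$ onto smooth paths $\beta$ joining $I$ to $Pe^{-B}$. It satisfies $\beta^{-1}\beta'=\operatorname{Ad}_{e^{tB}}(\gamma^{-1}\gamma'-B)$. Minimising the energy of $\beta$ and using bi-invariance gives

$$d^2(P,e^B)=\min_\gamma\int_0^1\|\gamma^{-1}\gamma'-B\|^2\,dt.$$

After $\|B\|^2$ is subtracted, the right side is a minimum of affine functions of $B$, hence concave. Taking $P=e^A$ and $\gamma(t)=e^{tA}$ gives (5). □

## 3. CONVEXITY IN LOGARITHMIC COORDINATES

From here on, fix $Y\in\mathcal G$ and $0<r<\pi/2$, write $\Omega=B(Y,r)$, and assume $Q_1,\dots,Q_k\in\Omega$. The closed ball is denoted by $\overline\Omega$.

The algorithm averages along straight lines in $\mathfrak g$. Their images in $\mathcal G$ are generally not geodesics, so the term $\langle C,v'\rangle$ in (4) is present and has no definite sign. However, it is linear in $C$. It can therefore be cancelled by comparing the distances from three points whose logarithms satisfy a linear relation.

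**Lemma 5** *Let $X\in\Omega$ and $A_i=\log(X^{-1}Q_i)$. Then $Xe^A\in\Omega$ for every $A$ in the convex hull $\Delta$ of $A_1,\dots,A_k$.*

PROOF. Suppose not. The continuous function $m(\tau)=\max_{A\in\tau\Delta}d(Y,Xe^A)$ has $m(0)<r\le m(1)$. Choose $\tau\in(0,1]$ with $m(\tau)=r$, and let $A\in\tau\Delta$ attain the maximum. Note $\|A\|<2r<\pi$.

Since $\Omega$ is convex, each $Xe^{\tau A_i}$ lies in $\Omega$. Hence $A$ is not a vertex of $\tau\Delta$, and there is a $V\ne0$ such that $A+tV\in\tau\Delta$ for all small $|t|$. Put

$$c(t)=Xe^{A+tV},\qquad Z=c(0),\qquad C=\log(Y^{-1}Z),$$

so that $\|C\|=r$. Let $v$ be the value of $c^{-1}c'$ at $t=0$. By Lemma 2, $v\neq0$.

The shortest geodesic $\sigma$ from $Y$ to $X$ has length less than $r$ and lies in $\Omega\subset B(Z,\pi)$. Along it, $\log(Z^{-1}\sigma)$ runs from $-C$ to $-A$. The inequality in (4) therefore gives

$$\|A-C\|\le\frac{\pi r}2<\frac{\pi^2}4<\frac52. \tag{6}$$

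Define $P=Ze^{C-A}$, and let $\varphi_X,\varphi_Y,\varphi_P$ be half the squared distances to $c(t)$ from $X,Y,P$ respectively. Since $\varphi_Y$ has a local maximum at $t=0$, it satisfies $\varphi_Y''(0)\le0$. Since $\varphi_X=\frac12\|A+tV\|^2$, Lemma 4 applied to $X^{-1}P$ shows that $\varphi_P-\varphi_X$ is concave. Thus

$$(\varphi_Y+\varphi_P-\varphi_X)''(0)\le0. \tag{7}$$

On the other hand, the logarithms of $Y^{-1}Z$, $P^{-1}Z$ and $X^{-1}Z$ are $C$, $A-C$ and $A$. When (4) is substituted into the left side of (7), the terms containing $v'$ cancel. By (3) and (6), what remains is

$$\big\langle(H_C+H_{A-C}-H_A)v,v\big\rangle\ge\big(\eta(\tfrac\pi2)+\eta(\tfrac52)-1\big)\|v\|^2.$$

Here $\eta(\frac\pi2)=\frac\pi4>\frac34$ and $\eta(\frac52)=\frac54\tan(\frac\pi2-\frac54)\ge\frac54(\frac\pi2-\frac54)>\frac14$. The right side is therefore positive, contradicting (7). □

## 4. THE LOCATION OF THE MEAN

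The mean is defined by minimising over the whole group, so points outside the ball must be ruled out.

**Lemma 6** *Every global minimiser $M$ of (1) lies in $\overline\Omega$.*

PROOF. Suppose $d(Y,M)=r+s$ with $s>0$. Because $f(M)\le f(Y)<r^2/2$, some $Q_j$ is at distance less than $r$ from $M$, and so $s<r$. Write $M=Ye^{(r+s)U}$ with $\|U\|=1$, and reflect $M$ in the boundary of $\Omega$ to obtain

$$M'=Ye^{(r-s)U}=Me^{-2sU}.$$

It suffices to show $d(M',Q)<d(M,Q)$ for every $Q\in\Omega$, since then $f(M')<f(M)$. Write $Q=Me^L$ with $\|L\|=d(M,Q)$.

If $\|L\|\ge2r-s$, then $d(M',Q)\le d(M',Y)+d(Y,Q)<2r-s\le\|L\|$, as required.

Otherwise $d(Y,M)+\|L\|+d(Y,Q)<4r<2\pi$, so $u(t)=d(Y,Me^{tL})$ is convex on $[0,1]$ by Lemma 3(b). By (4),

$$\langle U,L\rangle=u'(0)\le u(1)-u(0)<-s.$$

Hence (5) gives

$$d^2(M',Q)\le\|L+2sU\|^2=\|L\|^2+4s\big(\langle U,L\rangle+s\big)<\|L\|^2.\qquad\square$$

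## 5. GLOBAL CONVERGENCE PROOF

**Theorem 7 (Global Convergence)** *Let $\mathcal G$ be a compact Lie group with a bi-invariant metric satisfying (A1) and (A2). Let $Q_1,\dots,Q_k\in B(Y,r)$, where $Y\in\mathcal G$ and $0<r<\pi/2$. Then (1) has a unique global minimiser $M$. The iterates of Algorithm 1 are well defined, remain in $B(Y,r)$ and converge to $M$. The algorithm terminates whichever norm is used in Step 3. If that norm is the one induced by the metric, the returned point $X$ satisfies*

$$d(X,M)<\frac{\tan r}{r}\,\epsilon.$$

PROOF. A global minimiser $M$ exists by compactness, and $M\in\overline\Omega$ by Lemma 6. Take any $X\in\overline\Omega$, and put $W=\log(X^{-1}M)$ and $\psi(t)=f(Xe^{tW})$. For $0\le t\le1$ the geodesic $Xe^{tW}$ stays in $\overline\Omega$, hence within $2r<\pi$ of every $Q_i$. By (3) and (4), with $\delta=\eta(2r)=r/\tan r$,

$$\psi'(0)=-\langle A(X),W\rangle,\qquad \psi''(t)\ge\delta\|W\|^2.$$

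Also $\psi'(1)=0$, because $M$ is a global minimiser. Integrating $\psi''$ gives

$$\delta\|W\|^2\le-\psi'(0)=\langle A(X),W\rangle. \tag{8}$$

If $X$ is another global minimiser, then $X\in\overline\Omega$ by Lemma 6 and $\psi'(0)=0$, so $W=0$. This proves uniqueness. For general $X\in\overline\Omega$, (8) yields

$$d(X,M)\le\frac{\tan r}{r}\,\|A(X)\|. \tag{9}$$

Let $X_0=Q_1,X_1,X_2,\dots$ be the iterates. By Lemma 5 and induction, they are well defined and lie in $\Omega$. For $X\in\Omega$ and $A_i=\log(X^{-1}Q_i)$, inequality (5) gives

$$f\big(Xe^{A(X)}\big)\le\frac1{2k}\sum_{i=1}^k\|A_i-A(X)\|^2=f(X)-\frac12\|A(X)\|^2. \tag{10}$$

Summing along the iterates shows $\sum_n\|A(X_n)\|^2\le2f(X_0)$. Hence $A(X_n)\to0$, and the test in Step 3 is eventually met in any norm. Convergence to $M$ and the error bound both follow from (9). □

The proof applies unchanged to any starting point in $\Omega$. It also gives a linear rate. The bounds on $\psi$ imply

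$$f(M)\ge f(X)-\|A(X)\|\,\|W\|+\tfrac\delta2\|W\|^2\ge f(X)-\tfrac1{2\delta}\|A(X)\|^2,$$

and combining this with (10) yields

$$f(X_{n+1})-f(M)\le\Big(1-\frac r{\tan r}\Big)\big(f(X_n)-f(M)\big).$$

## 6. CONCLUSION

Manton's theorem was proved in full from the derivative of the exponential map and a path formula for the distance. Under (A1) and (A2), and for data in a ball of radius less than $\pi/2$, these two tools confine the iterates, identify their limit as the unique global mean, and give the original error bound. No claim is made about larger balls, which the conjecture in [2] allows on some groups.
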